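# Smart Meter Privacy with Multiple Energy Management Units: The Exact Worst-Case Cost of Decentralization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users can hide their consumption from smart meters by drawing on a shared alternative energy source of limited average power $P$. For demands that are i.i.d. over time, Gómez-Vilardebó and Gündüz characterized the minimal information leakage rate $\mathcal I(P)$ when one energy management unit (EMU) serves all $N$ users, and left systems with multiple EMUs open. We determine the worst-case cost of using multiple EMUs, over all finite-mean demands that are i.i.d. over time and arbitrarily correlated across users.

Suppose that no EMU observes all the current demands, that the EMUs have a finite communication budget per time slot, and that they share a power $\rho P$. Then the supremum of their excess leakage over $\mathcal I(P)$ is exactly $N\gamma(\rho)$, where $\gamma(\rho)$ is the value of a scalar mutual information game. This value depends neither on the number of EMUs nor on their communication budget. It is guaranteed by a policy that uses no communication and no knowledge of the demand statistics. We show that $\gamma(1)$ lies between 1.18 and 1.26 bits, and that $\gamma(\rho)\sim(\ln\rho)/(2\rho)$ nats as $\rho\to\infty$. Finally, for $K$ non-communicating EMUs that observe only their own users, the worst-case leakage ratio at equal power is exactly $K$.

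## I. Introduction

Smart meters (SMs) give the utility provider (UP) a detailed record of the energy that each user takes from the grid. This record helps to operate the grid, but it also reveals what the user is doing. A user with an alternative energy source (AES) can limit the disclosure without falsifying any reading: an energy management unit (EMU) serves a random part of the demand from the AES, and the SM sees only the remainder.

The resulting privacy is commonly measured by the mutual information rate between the demands and the readings. A single user with an AES is studied in [2]. Energy harvesting and storage are considered in [3]–[5], and [6] gives guarantees for a battery that hold for all demand statistics. See [7] for a survey.

The closest work is that of Gómez-Vilardebó and Gündüz [1], in which $N$ users share an AES. For demands that are independent and identically distributed (i.i.d.) over time, they give a single-letter expression for the minimal leakage rate $\mathcal I(P)$, called the *privacy-power function*. They also show that mutually independent users can be served separately without loss. For correlated users, their policy needs one EMU that sees every demand, and they name multiple EMUs as a problem for further study. We are not aware of an earlier bound on what this change costs.

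In this paper we find the worst-case cost exactly, for finite-mean demands that are i.i.d. over time. We give the decentralized system $\rho$ times the power of the centralized one, so that we can also ask whether a larger AES makes up for the loss.

Our main result is that the worst-case excess leakage is $N\gamma(\rho)$, where $\gamma$ is defined in (2) below. It holds whenever each EMU misses at least one current demand and the EMUs have a finite communication budget. The upper bound is achieved by subtracting independent noise from each demand. The lower bound allows the EMUs to know the demand distribution, to share secret randomness and all past demands, and to confer in every slot. In the worst case, therefore, two cooperating EMUs do no better than $N$ separate ones. At equal power the cost is between 1.18 and 1.26 bits per user and slot. To keep the total excess within one nat for all demand distributions, it is necessary and sufficient to enlarge the AES by a factor $(\frac12+o(1))N\ln N$.

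We also consider *isolated* EMUs, which observe only their own users' current demands and do not confer. With one such EMU per user, the leakage can grow linearly in $N$ while the centralized leakage stays bounded. With $K$ isolated EMUs and equal power, the worst-case leakage ratio is exactly $K$. If the groups of users may be arbitrarily large, no fixed enlargement of the AES improves this ratio.

Several of our tools come from elsewhere. The upper bound adapts the additive-noise argument of Ziv [8] and Zamir [9], and $\gamma$ is a one-sided analogue of the minimax capacity with which [9] bounds the Wyner–Ziv rate loss. Our main contribution is the matching lower bound. It uses the discrepancy method of Babai, Nisan and Szegedy [10] to handle communication. Conditioning on a hidden variable that makes the observations independent is a standard converse technique [11]. Our conclusion contrasts with differential privacy, where correlated local noise can attain the centralized optimum in the setting of [12].

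Section II gives the model, states the main theorem and proves its achievability part. Section III proves the converse using discrete input loads. Section IV determines the worst-case ratio using binary input loads. Section V evaluates $\gamma$, and Section VI concludes.

## II. System Model

Information is measured in nats. We write $H_{\mathsf B}$ for the binary entropy function, $\mathsf h$ for differential entropy, and $[M]=\{0,\dots,M-1\}$. The *distance* between two distributions is their total variation distance.

We use two standard facts [13]. If $V_1,\dots,V_N$ are independent, then $I(\mathbf V;\mathbf W)\ge\sum_iI(V_i;W_i)$. If instead the channel from $\mathbf V$ to $\mathbf W$ is a product channel, the reverse inequality holds.

In slot $t$, user $i\in\{1,\dots,N\}$ has the *input load* $X_i(t)\ge0$. The vectors $\mathbf X(t)$ are i.i.d. copies of a vector $\mathbf X$ with finite mean, whose components may be dependent. The grid supplies the *output load* $Y_i(t)\in[0,X_i(t)]$, which the UP observes, and the AES supplies the rest. Over $n$ slots, the leakage rate and the average AES power are
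$$
I_n=\frac1nI(\mathbf X^n;\mathbf Y^n),\qquad P_n=\frac1n\sum_{t=1}^n\sum_{i=1}^N\mathbb E[X_i(t)-Y_i(t)].
$$
By [1, Theorem 1], the minimal leakage rate with a single EMU is
$$
\mathcal I(P)=\inf\Big\{I(\mathbf X;\mathbf U):\ 0\le U_i\le X_i,\ \sum_{i}\mathbb E[X_i-U_i]\le P\Big\}. \tag{1}
$$
It is finite for $P>0$, as one sees by rounding each load down to a multiple of $P/N$.

**Definition 1.** A *decentralized architecture* $\mathcal A$ consists of:

- a partition of the users into nonempty groups $\mathcal G_1,\dots,\mathcal G_K$, where EMU $k$ sets the outputs of $\mathcal G_k$;
- sets $\mathcal O_k$ with $\mathcal G_k\subseteq\mathcal O_k\subsetneq\{1,\dots,N\}$, where EMU $k$ observes the current loads of $\mathcal O_k$;
- a communication budget of $b\in[0,\infty)$ bits per slot.

The architecture is *isolated* if $b=0$ and $\mathcal O_k=\mathcal G_k$ for all $k$.

**Definition 2.** A *protocol* is a finite rooted binary tree. At each inner node, a designated EMU broadcasts one bit, which is a function of the loads it observes and selects the next node. At each leaf, every EMU sets the outputs $y_i\in[0,x_i]$ of its users as functions of the loads it observes. These functions are defined for all nonnegative loads.

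A *length-$n$ policy* has a random seed $\Omega$, independent of the loads, and selects the protocol for slot $t$ as a function of $(t,\Omega,\mathbf X^{t-1})$. The expected total number of broadcast bits is at most $nb$. All maps are measurable.

The UP sees neither the seed nor the broadcast bits. Any private randomness can be included in the seed.

**Definition 3.** The *decentralized privacy-power function* $\mathcal I_{\mathcal A}(P)$ is the infimum of $I_n$ over all $n$ and all length-$n$ policies with $P_n\le P$.

Let $\mathcal M(x)$ be the set of distributions on $[0,\infty)$ with mean at most $x$. For independent $V\sim\mu$ and $Z\sim\nu$, put $\Phi(\mu,\nu)=I(V;V-Z)$. This function is concave in $\mu$ and convex in $\nu$. Define
$$
\gamma(\rho)=\inf_{\nu\in\mathcal M(\rho)}\ \sup_{\mu\in\mathcal M(1)}\Phi(\mu,\nu),\qquad\rho>0. \tag{2}
$$
Section V shows, directly from this definition, that $\gamma(\rho)$ is finite.

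**Theorem 1.** *For every decentralized architecture $\mathcal A$ with $N$ users, and all $P,\rho>0$,*
$$
\sup_{\mathbf X}\ \big[\mathcal I_{\mathcal A}(\rho P)-\mathcal I(P)\big]=N\gamma(\rho). \tag{3}
$$
*The supremum is over all finite-mean input load distributions, i.i.d. over time. It is unchanged if the loads are restricted to finite alphabets.*

We need two lemmas. The first extends the single-letter and alphabet reductions of [1] to our policies.

**Lemma 1.** *In Definition 3 it suffices to take $n=1$. For integer input loads, it suffices to use protocols that give integer outputs on all integer inputs.*

*Proof.* Given a length-$n$ policy, let $t^*$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Since the loads are i.i.d.,
$$
I_n\ge\frac1n\sum_tI(\mathbf X(t);\mathbf Y(t))=I(\mathbf X(t^*);\mathbf Y(t^*),t^*)\ge I(\mathbf X(t^*);\mathbf Y(t^*)).
$$
The triple $(t^*,\Omega,\mathbf X^{t^*-1})$ is independent of $\mathbf X(t^*)$. It can therefore serve as the seed of a length-one policy, which has power $P_n$ and broadcasts at most $b$ bits on average.

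On integer inputs, round every output up to an integer. This preserves feasibility and does not increase the power. By data processing, it does not increase the leakage. ∎

From now on, policies have length one. When loads are built from auxiliary random variables, we take the seed to be independent of those variables as well.

**Lemma 2.** *The infimum in (2) is attained by some $\nu_\rho$. Moreover, for every $\epsilon>0$ there are integers $m,s\ge1$ and a distribution $\mu^*$ on $\{0,\dots,m\}$, with mean at most $s$, such that*
$$
\Phi(\mu^*,\nu)\ge\gamma(\rho)-\epsilon\qquad\text{for all }\nu\in\mathcal M(\rho s). \tag{4}
$$

*Proof.* Let $\mathcal M_0\subset\mathcal M(1)$ be the convex set of distributions supported on finitely many rationals. Then $\Phi$ is finite on $\mathcal M_0\times\mathcal M(\rho)$. The set $\mathcal M(\rho)$ is convex, tight and weakly closed, hence weakly compact. Mutual information is weakly lower semicontinuous, so the same holds for $\Phi$ in each argument.

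Fan's minimax theorem [14] applies to a real function that is concave in one variable ranging over a convex set, and convex and lower semicontinuous in another ranging over a compact convex set. It gives
$$
\min_{\nu\in\mathcal M(\rho)}\sup_{\mu\in\mathcal M_0}\Phi(\mu,\nu)=\sup_{\mu\in\mathcal M_0}\min_{\nu\in\mathcal M(\rho)}\Phi(\mu,\nu).
$$
If $V\sim\mu\in\mathcal M(1)$, the laws of $\min\{\lfloor jV\rfloor/j,\,j\}$ lie in $\mathcal M_0$ and converge to $\mu$. By lower semicontinuity, the suprema over $\mathcal M_0$ and $\mathcal M(1)$ agree for every $\nu$. Hence the left side is $\gamma(\rho)$, and the infimum in (2) is attained.

Now take $\mu\in\mathcal M_0$ within $\epsilon$ of the supremum on the right, and let $s$ be a common denominator of its support. Multiplying both $V$ and $Z$ by $s$ leaves $\Phi$ unchanged, which gives (4). ∎

*Proof of Theorem 1 (achievability).* Put $c=P/N$. Draw $Z_1,\dots,Z_N$ independently from $\nu_\rho$, and set
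$$
Y_i=(X_i-cZ_i)^+. \tag{5}
$$
This policy is available in every architecture, and its power is at most $\rho P$.

Let $\mathbf U$ be feasible in (1), with $(\mathbf X,\mathbf U)$ independent of $\mathbf Z$. Put $V_i=(X_i-U_i)/c$ and $W_i=V_i-Z_i$. The laws $\mu_i$ of the $V_i$ have an average $\bar\mu\in\mathcal M(1)$. Since $Y_i=(U_i+cW_i)^+$,
$$
\begin{aligned}
I(\mathbf X;\mathbf Y)&\le I(\mathbf X;\mathbf U)+I(\mathbf X;\mathbf W|\mathbf U)\\
&\le I(\mathbf X;\mathbf U)+I(\mathbf V;\mathbf W)\\
&\le I(\mathbf X;\mathbf U)+\sum_i\Phi(\mu_i,\nu_\rho)\\
&\le I(\mathbf X;\mathbf U)+N\Phi(\bar\mu,\nu_\rho).
\end{aligned}
$$
The second line uses the Markov chain $(\mathbf X,\mathbf U)-\mathbf V-\mathbf W$. The third uses the product form of the channel, and the fourth uses concavity. The last term is at most $N\gamma(\rho)$. Taking the infimum over $\mathbf U$ proves "$\le$" in (3). ∎

**Remark 1.** Policy (5) divides the AES budget equally among the users and does not depend on the load distribution. The converse shows that adapting to the distribution cannot improve its worst-case guarantee.

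## III. Discrete Input Loads

We construct loads of the form $X_i=U_i+V_i$, where the $V_i$ are independent fluctuations. A single EMU can output $\mathbf U$, serving exactly the fluctuations from the AES. Decentralized EMUs will be unable to tell where $U_i$ ends and $V_i$ begins. Their draws $Z_i=X_i-Y_i$ are then nearly independent of the $V_i$, which forces them into the game (2).

Throughout this section, fix $\rho,\epsilon>0$ and take $m,s,\mu^*$ from Lemma 2. Let $V_1,\dots,V_N$ be i.i.d. with law $\mu^*$, and put $P=Ns$. Any other value of $P$ is obtained by rescaling the loads. Fix $\delta\in(0,\frac12]$ with
$$
H_{\mathsf B}(\delta)+\delta\ln(m+1)\le\epsilon.
$$

**Lemma 3.** *Let $Z_1,\dots,Z_N$ be nonnegative integer random variables with $\sum_i\mathbb EZ_i\le\rho P$. Suppose that the law of each pair $(V_i,Z_i)$ is within distance $\delta$ of the product of its marginals. Then*
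$$
I(\mathbf V;\mathbf V-\mathbf Z)\ge N(\gamma(\rho)-2\epsilon).
$$

*Proof.* Let $\nu_i$ be the law of $Z_i$. Couple $(V_i,Z_i)$ with a pair $(V',Z')\sim\mu^*\times\nu_i$ so that the two pairs differ with probability at most $\delta$. Let $E$ be the indicator that they differ. Treating the cases $E=0$ and $E=1$ separately gives
$$
\begin{aligned}
H(V_i|V_i-Z_i)&\le H(E)+H(V_i|V_i-Z_i,E)\\
&\le H_{\mathsf B}(\delta)+\delta\ln(m+1)+H(V'|V'-Z',E)\\
&\le\epsilon+H(V'|V'-Z').
\end{aligned}
$$
Thus $I(V_i;V_i-Z_i)\ge\Phi(\mu^*,\nu_i)-\epsilon$. The average $\bar\nu$ of the $\nu_i$ belongs to $\mathcal M(\rho s)$. By independence of the $V_i$ and convexity,
$$
I(\mathbf V;\mathbf V-\mathbf Z)\ge\sum_iI(V_i;V_i-Z_i)\ge N\Phi(\mu^*,\bar\nu)-N\epsilon.
$$
Now apply (4). ∎

### A. Loads with a Common Component

We begin with a simple model, in which each load is a common level plus an individual fluctuation.

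**Theorem 2.** *Let $M=\lceil m/\delta\rceil$, which does not depend on $N$. Let $X_i=T+V_i$, with $T$ uniform on $[M]$ and independent of $\mathbf V$. For the isolated architecture with one EMU per user,*
$$
\mathcal I(P)\le\ln M,\qquad\mathcal I_{\mathcal A}(\rho P)\ge N(\gamma(\rho)-2\epsilon).
$$

*Proof.* Taking $U_i=T$ in (1) gives the first bound.

Consider an isolated policy with integer outputs and power at most $\rho P$. The draw $Z_i=X_i-Y_i$ is a function of $(T+V_i,\Omega)$. For $v,v'\in\{0,\dots,m\}$, the laws of $T+v$ and $T+v'$ are within distance $m/M\le\delta$. The same therefore holds for any two conditional laws of $Z_i$ given $V_i$, so Lemma 3 applies. Since $Y_i-T=V_i-Z_i$,
$$
I(\mathbf X;\mathbf Y)=I(T,\mathbf V;\mathbf Y)\ge I(\mathbf V;\mathbf Y|T)=I(\mathbf V;\mathbf Y,T)\ge I(\mathbf V;\mathbf V-\mathbf Z).
$$
This proves the second bound. ∎

### B. General Architectures

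The preceding example is not enough for Theorem 1. An EMU that observes several users can estimate $T$, and the gap between the two bounds loses the term $\ln M$.

We remove both difficulties by placing a random key in the leading digits of each load. The offsets will be a function of all the keys that no short protocol can predict. The keys will be too expensive to hide, so both systems leak them and their contribution cancels.

A set $C\subseteq[Q]^N$ is a *cylinder intersection* if $C=C_1\cap\dots\cap C_N$, where membership in $C_j$ does not depend on coordinate $j$. The next lemma is the standard fact that a random function has small discrepancy on such sets; see [10] for the method.

**Lemma 4.** *Let $\eta>0$, and let $M\ge1$ and $Q>N\ln(4M)/(2\eta^2)$ be integers. Let $\mathbf A$ be uniform on $[Q]^N$. There is a function $F:[Q]^N\to[M]^N$ such that*
$$
\big|\Pr(\mathbf A\in C,\ F(\mathbf A)=\boldsymbol\tau)-M^{-N}\Pr(\mathbf A\in C)\big|\le\eta \tag{6}
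$$
*for every cylinder intersection $C$ and every $\boldsymbol\tau\in[M]^N$.*

*Proof.* Choose the values of $F$ independently and uniformly. By Hoeffding's inequality, (6) fails for a given pair $(C,\boldsymbol\tau)$ with probability at most $2e^{-2\eta^2Q^N}$. There are at most $2^{NQ^{N-1}}M^N$ pairs, and
$$
\ln\big(2\cdot2^{NQ^{N-1}}M^N\big)\le NQ^{N-1}\ln(4M)<2\eta^2Q^N.
$$
The union bound completes the proof. ∎

*Proof of Theorem 1 (converse).* Set
$$
M=\Big\lceil\frac{3Nm}{\delta}\Big\rceil,\qquad B=\Big\lceil\frac{6(b+\rho P)}{\delta}\Big\rceil,\qquad\eta=\frac{\delta}{3(B+2)2^BM^N}.
$$
Take the smallest $Q$ allowed by Lemma 4, and a corresponding $F$. Finally, choose an integer $L\ge2(M+m)$ so large that $\beta=2\rho P/L$ satisfies
$$
\beta\le\tfrac12,\qquad H_{\mathsf B}(\beta)+\beta N\ln Q\le\epsilon. \tag{7}
$$
With $\mathbf A$ uniform on $[Q]^N$ and independent of $\mathbf V$, define
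$$
\mathbf U=L\mathbf A+F(\mathbf A),\qquad\mathbf X=\mathbf U+\mathbf V. \tag{8}
$$
Since $A_i=\lfloor X_i/L\rfloor$, the vector $\mathbf X$ and the pair $(\mathbf A,\mathbf V)$ determine each other. The vector $\mathbf U$ is feasible in (1), so
$$
\mathcal I(P)\le H(\mathbf A)=N\ln Q. \tag{9}
$$

Consider any policy for $\mathcal A$ with integer outputs and power at most $\rho P$, and put $\mathbf Z=\mathbf X-\mathbf Y$. The vector $\mathbf V-\mathbf Z=\mathbf Y-\mathbf U$ is a function of $(\mathbf Y,\mathbf A)$, and $\mathbf V$ is independent of $\mathbf A$. Hence
$$
I(\mathbf X;\mathbf Y)=I(\mathbf A;\mathbf Y)+I(\mathbf V;\mathbf Y,\mathbf A)\ge I(\mathbf A;\mathbf Y)+I(\mathbf V;\mathbf V-\mathbf Z). \tag{10}
$$
We bound the two terms in turn.

*Step 1: the keys are leaked.* By Markov's inequality, with probability at least $1-\beta$ we have $Z_i<L/2$ for all $i$. In that event $|Y_i-LA_i|<L/2$, so $A_i$ is the integer nearest to $Y_i/L$. Fano's inequality and (7) give
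$$
I(\mathbf A;\mathbf Y)\ge N\ln Q-\epsilon. \tag{11}
$$

*Step 2: truncating the protocol.* Fix a user $i$. Put $\tilde Z=Z_i$ if at most $B$ bits are broadcast and $Z_i\le B$. Otherwise put $\tilde Z=*$. Then $\tilde Z$ takes at most $B+2$ values, and Markov's inequality gives
$$
\Pr(\tilde Z\ne Z_i)\le\frac{b+\rho P}{B}\le\frac\delta6. \tag{12}
$$

Fix a value $\omega$ of the seed. For $\mathbf a\in[Q]^N$ and $\mathbf r\in[M+m]^N$, let $\zeta(\mathbf a,\mathbf r)$ be the value of $\tilde Z$ when the protocol is run on the input $L\mathbf a+\mathbf r$. We claim that, for fixed $\mathbf r$ and $z$, the set $\{\mathbf a:\zeta(\mathbf a,\mathbf r)=z\}$ is a disjoint union of at most $2^B$ cylinder intersections.

To see this, cut the tree at depth $B$, which leaves at most $2^B$ terminal nodes. Reaching a given terminal node and producing $\tilde Z=z$ is a conjunction of conditions, each involving only the loads observed by one EMU. A condition for EMU $k$ does not depend on $a_j$ for $j\notin\mathcal O_k$, and such a $j$ exists by Definition 1. This proves the claim.

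*Step 3: the draws are nearly independent of the fluctuations.* For every $\mathbf v$ in the support of $\mathbf V$,
$$
\Pr(\tilde Z=z\mid\mathbf V=\mathbf v,\Omega=\omega)=\sum_{\boldsymbol\tau\in[M]^N}\Pr\big(F(\mathbf A)=\boldsymbol\tau,\ \zeta(\mathbf A,\boldsymbol\tau+\mathbf v)=z\big).
$$
In each summand, the second argument of $\zeta$ is fixed. By the claim and (6), the sum differs by at most $M^N2^B\eta$ from
$$
M^{-N}\sum_{\boldsymbol\tau}\Pr\big(\zeta(\mathbf A,\boldsymbol\tau+\mathbf v)=z\big)=\Pr\big(\zeta(\mathbf A,\mathbf T+\mathbf v)=z\big),
$$
where $\mathbf T$ is uniform on $[M]^N$ and independent of $\mathbf A$. Summing over $z$, the conditional law of $\tilde Z$ is within distance $\frac12(B+2)M^N2^B\eta=\delta/6$ of the law of $\zeta(\mathbf A,\mathbf T+\mathbf v)$.

For any two values $\mathbf v,\mathbf v'$, the laws of $\mathbf T+\mathbf v$ and $\mathbf T+\mathbf v'$ are within distance $Nm/M\le\delta/3$. The conditional laws of $\tilde Z$ given $\mathbf V=\mathbf v$ and given $\mathbf V=\mathbf v'$ are therefore within distance $2\delta/3$. This holds for each $\omega$, and hence also after averaging over the seed.

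It follows that the law of $(V_i,\tilde Z)$ is within distance $2\delta/3$ of the product of its marginals. By (12), replacing $\tilde Z$ with $Z_i$ moves the joint law and the product law by at most $\delta/6$ each. So the hypothesis of Lemma 3 holds for every $i$.

Combining Lemma 3 with (9)–(11) gives
$$
\mathcal I_{\mathcal A}(\rho P)-\mathcal I(P)\ge N\gamma(\rho)-(2N+1)\epsilon.
$$
The loads (8) have finite alphabets and $\epsilon$ is arbitrary, so the proof is complete. ∎

**Remark 2.** The hard distribution depends on $b$, since EMUs that can broadcast their entire loads act as one. The dependence has the best possible order. Each load in (8) takes at most $Q(M+m)\le2^{\kappa(b+1)}$ values, where $\kappa$ depends only on $N$, $\rho$ and $\epsilon$. Thus a budget equal to a small fixed fraction of the bits that describe a load can leave almost the whole loss in place.

## IV. Binary Input Loads

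An additive bound says little when $\mathcal I(P)$ is much smaller than $N$. We now determine the worst-case ratio for isolated architectures. Binary loads suffice to approach it.

**Theorem 3.** *For every decentralized architecture with $K$ EMUs and all loads as in Section II,*
$$
\mathcal I_{\mathcal A}(P)\le K\,\mathcal I(P). \tag{13}
$$
*If the architecture is isolated, the following hold for every $\epsilon\in(0,1)$.*

*(a) There are binary loads and a power $P>0$ with $\mathcal I_{\mathcal A}(P)\ge(K-\epsilon)\mathcal I(P)>0$.*

*(b) Let $\rho\ge1$. If every group is sufficiently large, in terms of $K$, $\rho$ and $\epsilon$, there are binary loads and a power $P>0$ with $\mathcal I_{\mathcal A}(\rho P)\ge(K-\epsilon)\mathcal I(P)>0$.*

*Proof.* Write $\mathbf X_k,\mathbf Y_k,\mathbf U_k$ for the components belonging to group $k$. Given a feasible $\mathbf U$ in (1), let each EMU $k$ independently apply the conditional law of $\mathbf U_k$ given $\mathbf X_k$. The power is unchanged, and
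$$
I(\mathbf X;\mathbf Y)\le\sum_kI(\mathbf X_k;\mathbf U_k)\le K\,I(\mathbf X;\mathbf U).
$$
This proves (13).

In both examples below, the groups are conditionally independent given an auxiliary variable $S$. Therefore
$$
I(\mathbf X;\mathbf Y)=I(S,\mathbf X;\mathbf Y)\ge I(\mathbf X;\mathbf Y|S)\ge\sum_kI(\mathbf X_k;\mathbf Y_k|S). \tag{14}
$$
Isolation gives the Markov chain $S-\mathbf X_k-\mathbf Y_k$. By Lemma 1 we may take the outputs to be binary. Users not mentioned have zero load. In both cases, $\mathcal I(P)>0$ will follow from (13) and the positive lower bound on the decentralized leakage.

*(a)* Choose one user in each group, and call its load $X_k$. Let $\alpha,p\in(0,1)$, and let $S$ be Bernoulli with mean $\alpha p$. If $S=1$, all the $X_k$ equal one. If $S=0$, they are i.i.d. Bernoulli with mean $p$. Put $P=\sum_k\mathbb E[X_k-S]$. The choice $U_k=S$ shows that $\mathcal I(P)\le H_{\mathsf B}(\alpha p)$.

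For an isolated policy of power at most $P$, let $\theta_k=\Pr(Y_k=1|X_k=1)$. The power constraint says that $\sum_k\theta_k\mathbb EX_k\ge K\alpha p$. Since $\mathbb EX_k\le(1+\alpha)p$, we get $\sum_k\theta_k\ge K\alpha/(1+\alpha)$.

Given $S=0$, the output $Y_k=1$ has probability $\theta_kp$, and it raises the probability of $X_k=1$ from $p$ to one. Thus $I(X_k;Y_k|S=0)\ge\theta_kp\ln(1/p)$. By (14),
$$
\frac{\mathcal I_{\mathcal A}(P)}{\mathcal I(P)}\ge\frac{K}{1+\alpha}\cdot\frac{(1-\alpha p)\,\alpha p\ln(1/p)}{H_{\mathsf B}(\alpha p)}.
$$
The last fraction tends to one as $p\to0$. Choosing first $\alpha$ and then $p$ small proves (a).

*(b)* Label $M^d$ users of each group by the elements of $[M]^d$. Let $S=(J,\sigma)$ be uniform on $\{1,\dots,d\}\times[M]$. Given $S$, draw $\xi_1,\dots,\xi_K$ independently and uniformly from the labels whose $J$th coordinate is $\sigma$. In group $k$, user $\xi_k$ has load zero and the other labelled users have load one.

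In (1), set the output to zero for the labels whose $J$th coordinate is $\sigma$, and to one for the other labels. This is feasible with $P=KM^{d-1}$, so $\mathcal I(P)\le H(S)=\ln(dM)$.

Now take an isolated policy of power at most $\rho P$. Let $D_k$ be the number of zero outputs among the labelled users of group $k$. These users include $\xi_k$, and $\sum_k\mathbb E[D_k-1]\le\rho P$. Since $\xi_k$ is uniform on $[M]^d$, Jensen's inequality gives
$$
\sum_kI(\xi_k;\mathbf Y_k)\ge\sum_k\big(d\ln M-\mathbb E\ln D_k\big)\ge K\ln\frac{M}{1+\rho}.
$$
The index $J$ is independent of $(\xi_k,\mathbf Y_k)$, and $\sigma$ is the $J$th coordinate of $\xi_k$. The coordinates $\xi_{k,1},\dots,\xi_{k,d}$ are independent, so
$$
I(S;\mathbf Y_k)=\frac1d\sum_{j=1}^dI(\xi_{k,j};\mathbf Y_k)\le\frac1dI(\xi_k;\mathbf Y_k).
$$
Substituting $I(\mathbf X_k;\mathbf Y_k|S)=I(\xi_k;\mathbf Y_k)-I(S;\mathbf Y_k)$ into (14), we obtain, for $d\ge2$ and $M>1+\rho$,
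$$
\frac{\mathcal I_{\mathcal A}(\rho P)}{\mathcal I(P)}\ge K\Big(1-\frac1d\Big)\frac{\ln M-\ln(1+\rho)}{\ln M+\ln d}.
$$
Choosing first $d$ and then $M$ large proves (b). ∎

## V. Evaluation of the Excess Leakage

With $V+Z$ in place of $V-Z$, the game (2) would be the exponential noise game of [15], whose value is $\ln(1+1/\rho)$. The sign changes both the value at $\rho=1$ and the rate of decay. We do not have a closed form for $\gamma$, but the following bounds are close.

**Theorem 4.** *The function $\gamma$ is finite and non-increasing on $(0,\infty)$. It satisfies*
$$
0.82<\gamma(1)<0.87, \tag{15}
$$
*and, for all $\rho\ge1$,*
$$
\frac{\ln\rho}{2\rho}\le\gamma(\rho)\le\frac{\ln\rho+2}{2\rho}. \tag{16}
$$

*Proof.* Monotonicity is clear from (2). Write $W=V-Z$. For the upper bounds we choose $Z$ and allow any $V\ge0$ with $\mathbb EV\le1$.

*Uniform noise.* Let $Z$ be uniform on $[0,2\rho]$, and put $x=1/(2\rho)$. The integer $R=\lceil xW\rceil$ is almost surely nonnegative. Also $\mathbb E[R|V]=xV$, so $\mathbb ER\le x$. Given $R$, the variable $W$ lies in an interval of length $2\rho$. The geometric distribution maximizes entropy for a given mean, and hence
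$$
I(V;W)=\mathsf h(W)-\ln(2\rho)\le H(R)\le(1+x)\ln(1+x)-x\ln x.
$$
This proves finiteness. For $\rho\ge1$, the inequality $(1+x)\ln(1+x)\le x+x^2/2$ bounds the right side by $x(\ln\rho+\ln2+\frac54)$. This gives the upper bound in (16).

*Exponential noise.* Let $Z$ be exponential with mean one, and put $r=\Pr(W>0)$. Given $W\le0$, the variable $-W$ is again exponential with mean one. Consequently $\mathbb EW^+=\mathbb EW+(1-r)\le1-r$. Applying the maximum entropy property of the exponential distribution to the positive part gives
$$
I(V;W)=\mathsf h(W)-1\le\varphi(r):=H_{\mathsf B}(r)+r\ln\frac{1-r}{r},
$$
with $\varphi(0)=0$. The function $\varphi$ is concave, and $\varphi'(r)=2\ln\frac{1-r}{r}-\frac1{1-r}$. We have $\varphi'(0.32)>0$ and $-0.114<\varphi'(1/3)<0$, so its maximizer lies in $[0.32,1/3]$. The tangent at $1/3$ then gives
$$
\max\varphi\le\ln3-\tfrac13\ln2+\tfrac{0.114}{75}<0.87.
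$$

For the lower bounds we choose $V$ and allow any independent $Z\ge0$ with $\mathbb EZ\le\rho$. We use the following consequence of the nonnegativity of relative entropy. If $\mathbb E\,e^{\ell(V,w)}\le1$ for every $w$, and $\ell(V,W)$ is integrable, then
$$
I(V;W)\ge\mathbb E\,\ell(V,W). \tag{17}
$$
In both applications we set $\ell(v,w)=-\infty$ for $v<w$. This case never occurs for the pair $(V,W)$.

*Lower bound in (16).* Let $V$ be uniform on $[0,2\rho]$ with probability $1/\rho$, and zero otherwise. This kind of randomization is familiar from the competitive investment game of [16]. Take $\ell=0$ for $w\le0$, and $\ell=\ln\rho$ for $0<w\le v$. The condition for (17) holds, so
$$
I(V;W)\ge\Pr(V>Z)\ln\rho\ge\frac{\ln\rho}{\rho}\Big(1-\frac{\mathbb EZ}{2\rho}\Big)\ge\frac{\ln\rho}{2\rho}.
$$

*Lower bound in (15).* Let $V$ be exponential with mean two with probability $\frac12$, and zero otherwise. Put $g(z)=(3.83-z)e^{z/2}-\frac32z$, and
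$$
\ell(v,w)=\ln\tfrac32+\begin{cases}-v,&w\le0,\\ \frac v2-3+g(v-w),&0<w\le v.\end{cases}
$$
For $w\le0$ we have $\mathbb E\,e^{\ell(V,w)}=1$. For $w>0$,
$$
\mathbb E\,e^{\ell(V,w)}=\tfrac38e^{-3}\int_0^\infty e^{g(z)}\,dz.
$$
Since $g''(z)=-\frac14(z+0.17)e^{z/2}<0$, we can bound $g$ by a tangent on each of three intervals and integrate explicitly. The values of $g$ and $g'$ in the table are rounded to four decimals.

| Interval | Tangent point | $g$ | $g'$ | Upper bound on $\int e^{g}$ |
|---|---|---|---|---|
| $[0,1]$ | 0.5 | 3.5258 | −0.6461 | 34.58 |
| $[1,2]$ | 1.5 | 2.6826 | −1.1507 | 15.45 |
| $[2,\infty)$ | 2.5 | 0.8922 | −2.6693 | 3.48 |

The total is $53.51$, while $\frac83e^3>53.56$. Hence $\mathbb E\,e^{\ell(V,w)}\le1$ for every $w$.

For $z\ge0$ we have $\Pr(V>z)=\frac12e^{-z/2}$ and $\mathbb E[V|V>z]=z+2$. These identities show that $\ell(V,W)$ is integrable whenever $\mathbb EZ<\infty$, and that
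$$
\begin{aligned}
\mathbb E\,\ell(V,V-z)&=\ln\tfrac32-1+\tfrac12e^{-z/2}\Big(\tfrac32(z+2)-3+g(z)\Big)\\
&=\ln\tfrac32+0.915-\frac z2.
\end{aligned}
$$
For $\mathbb EZ\le1$, (17) now gives $I(V;W)\ge\ln\frac32+0.415>0.82$. ∎

**Remark 3.** By Theorem 1 and (15), the worst-case cost of decentralization at equal power lies between $1.18N$ and $1.26N$ bits per slot. Theorem 1 also shows that $\mathcal I_{\mathcal A}(\rho P)\le\mathcal I(P)+1$ holds for all load distributions exactly when $\gamma(\rho)\le1/N$. By (16) and monotonicity, the infimum of such $\rho$ is
$$
\big(\tfrac12+o(1)\big)N\ln N\qquad\text{as }N\to\infty.
$$

## VI. Conclusions

We have determined how much of the privacy achieved in [1] can be lost when the single EMU is replaced by several. For finite-mean loads that are i.i.d. over time, the worst-case excess leakage is $N\gamma(\rho)$ whenever no EMU observes all the current loads and the communication budget is finite. Subtracting independent noise achieves this guarantee. Knowledge of the load statistics, memory, shared randomness and bounded communication cannot improve it. For $K$ isolated EMUs at equal power, the worst-case ratio is $K$.

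These are worst-case statements, and particular loads can lose much less: independent users lose nothing [1]. It remains open to find the optimal noise $\nu_\rho$ explicitly, to determine the worst-case loss for a fixed alphabet size, and to find the worst-case ratio when the EMUs communicate.
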